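# Kernel learning and the modes of a linear time invariant system

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of exponentially warped kernels depends on a measure over decay rates, which can be learned together with the impulse response. We ask whether this measure reveals the modes of the system. Its large-sample limit is governed by a minimum-norm problem. For Hölder continuous generators and unrestricted rates, we show that this problem returns the modal measure of every relaxation system, up to a fixed time scale, if and only if the kernel section at time zero is a pure exponential. The TC and DC kernels pass this test. Stable splines of order two or more do not, and the cubic one turns each pole into an infinite geometric sequence of atoms. For the TC kernel and a sum of $n$ decaying real exponentials, the minimum-norm measure has at most $n$ atoms, which are the $n$ decay rates exactly when the amplitudes have a common sign. In that case, for noisy data, a compact search interval with the rates in its interior, and slowly vanishing regularization, the learned measure has exactly $n$ atoms with probability tending to one, and we find the exact order of its error. This last result assumes a finite horizon, a sampling density bounded above and below, and a piecewise smooth input that starts with a jump, with no later jumps when the relative degree is one.

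**Key words.** System identification, multiple kernel learning, relaxation systems, support recovery

## 1. Introduction

Kernel methods for impulse response estimation usually encode stability through a decay rate, as in the stable spline, TC and DC kernels [1, 2]. Systems with several time scales call for combinations of kernels with different rates [3, 4, 5]. Dinuzzo [3] introduced general mixtures of exponentially warped kernels and proposed to optimize the mixing measure by the method of [6]. Some optimal measure then has at most $\ell+1$ atoms, where $\ell$ is the number of observations. In an experiment with $\ell=100$ and a system with two modes, however, only two kernels were selected, and they reflected the two modes. This suggests that the learned measure may describe the system itself. It is not obvious why it should: a single TC space already contains all sufficiently fast exponentials, so a perfect fit does not require the right rates.

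Existing results do not settle the matter. Support consistency of multiple kernel learning is proved in [7] for finitely many spaces that do not intersect, under a strict dual inequality, and a related strict condition appears in [8]. Here there is a continuum of spaces, they may be nested, and the natural dual inequality is an equality at every rate. For the rank-one exponential kernel, kernel learning reduces to total variation, or atomic norm, regularization, as in [9]. Exact support recovery then follows from a non-degenerate source condition [10], which holds for positive measures observed through samples of their Laplace transform [11]. That theory does not cover kernels of infinite rank such as TC.

In this paper, we characterize the warped families that recover the modes of all relaxation systems, and we compute what the cubic stable spline learns instead. For the TC kernel, we determine which sums of real exponentials are recovered. Our main statistical result is that, for a positive sum of exponentials and under the assumptions of Section 4.2, TC kernel learning finds the exact number of modes without thresholding.

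Several tools are borrowed. Convergence to solutions of minimal penalty is a standard argument of regularization theory, see e.g. [12]. Counting atoms through sign changes of a dual function comes from the theory of mixture likelihoods [13, 14] and from super-resolution [11, 15]. The comparison of measures through moments and Hermite interpolation is used in [16].

## 2. Learning a mixture of warped kernels

Let $\mathbb R^+=[0,\infty)$. A *generator* is a Hölder continuous positive semidefinite kernel $G$ on $[0,1]^2$ with $G(0,0)=0$ and $G(1,1)=1$. For a probability measure $\mu$ on $\mathbb R^+$, put

$$
\kappa_\omega(t_1,t_2)=G(e^{-\omega t_1},e^{-\omega t_2}),\qquad \kappa_\mu=\int\kappa_\omega\,d\mu(\omega).
$$

Let $\|\cdot\|_\mu$ be the norm of the reproducing kernel Hilbert space (RKHS) of $\kappa_\mu$, taken to be infinite outside that space, and let $\|\cdot\|_G=\|\cdot\|_{\delta_1}$. We recall [17] that

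$$
\|g\|_\mu\le c\iff c^2\kappa_\mu(t_1,t_2)-g(t_1)g(t_2)\ \text{ is positive semidefinite}. \tag{2.1}
$$

Following [3], relative degree $k+1$ is obtained with the causal kernel $(t_1t_2)^k\kappa_\mu(t_1,t_2)$, where $k\ge0$ is a fixed integer. Its RKHS consists of the impulse responses $h(t)=t^kg(t)$, $t\geq 0$, with norm $\|g\|_\mu$. We work with $g$ throughout. The response to an input $u$ is

$$
(Ag)(t)=\int_0^t u(t-\tau)\,\tau^kg(\tau)\,d\tau .
$$

The data are $y_i=(Ag_0)(t_i)+\epsilon_i$, $i=1,\dots,\ell$, under the following standing assumptions.

- The input is bounded, measurable and zero for $t<0$. It does not vanish almost everywhere on any interval $(0,\delta)$.
- The $t_i$ are i.i.d. with finite moments of all orders. Their density $\varpi$ is positive on $(0,T)$ and zero elsewhere, where $0<T\le\infty$.
- The $\epsilon_i$ are i.i.d., centered, of finite variance, and independent of the $t_i$.

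Let $\mathcal P(\Omega)$ be the set of probability measures on a non-empty closed set $\Omega\subset\mathbb R^+$. We study the problem of [3] with square loss, allowing $\Omega$ to be unbounded:

$$
\min_{\mu\in\mathcal P(\Omega)}\ \min_g\ \left(\frac1\ell\sum_{i=1}^\ell\big(y_i-(Ag)(t_i)\big)^2+\lambda\|g\|_\mu^2\right). \tag{2.2}
$$

Here $\lambda=\lambda_\ell>0$ is deterministic. We write $(\hat\mu,\hat g)$ for an arbitrary solution.

### 2.1. Minimum-norm measures

Define $N(g)=\inf_{\mu\in\mathcal P(\Omega)}\|g\|_\mu$. Let $M(g)$ be the set of minimizers, taken to be empty when $N(g)=\infty$. The *profile* of the generator and its mixtures are

$$
\phi(t)=G(e^{-t},1),\qquad \phi_\mu(t)=\int\phi(\omega t)\,d\mu(\omega).
$$

**Lemma 1.** *For every $\mu$ and $g$,*

$$
\|g\|_\mu^2=g(0)^2+\|g-g(0)\phi_\mu\|_\mu^2 . \tag{2.3}
$$

*Hence, if $g=a\phi_\nu$ with $a\ne0$ and $\nu\in\mathcal P(\Omega)$, then $N(g)=|a|$ and $M(g)=\{\mu\in\mathcal P(\Omega):\phi_\mu=\phi_\nu\}$.*

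The set $M(g_0)$ describes what is learned from large samples.

**Lemma 2.** *Problem (2.2) has a solution, and $M(g)$ is non-empty whenever $N(g)<\infty$. Let $\lambda\to0$ and $\lambda\sqrt\ell\to\infty$, and assume one of the following:*

1. *$T=\infty$ and $0<N(g_0)<\infty$;*
2. *$\phi$ is a finite sum of real exponentials, and $g_0=a\phi_\nu$ with $a\neq0$ and $\nu\in\mathcal P(\Omega)$.*

*Then, for every weak neighborhood of $M(g_0)$, the probability that it contains all optimal measures $\hat\mu$ tends to one.*

## 3. Kernels that recover the modes

For a probability measure $\nu$ on $\mathbb R^+$, let

$$
f_\nu(t)=\int e^{-\omega t}\,d\nu(\omega).
$$

By Bernstein's theorem, the positive multiples of these functions are the non-zero bounded completely monotone functions, that is, the bounded impulse responses of relaxation systems. We call $\nu$ the *modal measure*. Its atoms are the decay rates, and their weights are the normalized amplitudes.

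### 3.1. Faithful generators

We allow a fixed conversion factor between the rate of a kernel and the rate of a mode. A generator is *faithful with scale $\gamma>0$* if, for $\Omega=\mathbb R^+$,

$$
\nu\in M\big(f_\nu(\gamma\,\cdot)\big) \tag{3.1}
$$

for every probability measure $\nu$ with compact support in $(0,\infty)$.

**Theorem 1.** *For a generator $G$ and $\gamma>0$, the following are equivalent.*

*(a) $G$ is faithful with scale $\gamma$.*

*(b) $G(s,1)=s^\gamma$ for all $s\in[0,1]$.*

*(c) $M(f_\nu(\gamma\,\cdot))=\{\nu\}$ for every closed $\Omega\subset\mathbb R^+$ and every $\nu\in\mathcal P(\Omega)$.*

*If $\|e^{-\alpha t}-e^{-\gamma t}\|_G\to0$ as $\alpha\downarrow\gamma$, it suffices in (a) to require (3.1) for finitely supported $\nu$.*

Condition (b) says that $\kappa_\omega$ is the exponential kernel $e^{-\gamma\omega(t_1+t_2)}$ plus a kernel whose functions vanish at the origin. Its sufficiency follows at once from Lemma 1. The substance of the theorem is that no other mechanism recovers the modes.

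### 3.2. Examples

The exponential generator $s_1s_2$ and the TC generator $\min\{s_1,s_2\}$ are faithful with scale one. The DC kernel $e^{-\beta_1(t_1+t_2)-\beta_2|t_1-t_2|}$, with $\beta_1>0$ and $\beta_2\ge0$, is faithful with scale $\beta_1+\beta_2$. By Lemma 2, these families estimate the modal measure consistently, even from observations on a finite horizon.

The stable spline of order $m$ has generator

$$
G_m(s_1,s_2)=(2m-1)\int_0^{\min\{s_1,s_2\}}(s_1-x)^{m-1}(s_2-x)^{m-1}dx .
$$

The $m$-th derivative of $G_m(s,1)$ is a non-zero multiple of $(1-s)^{m-1}$. Therefore $G_m$ is not faithful, with any scale, when $m\ge2$.

Every generator can be repaired by a modification of rank at most two:

$$
G^\sharp(s_1,s_2)=G(s_1,s_2)-G(s_1,1)G(s_2,1)+(s_1s_2)^\gamma .
$$

The first two terms reproduce the subspace of functions vanishing at $t=0$. Thus $G^\sharp$ is a generator satisfying (b). If $\|e^{-\gamma t}\|_G<\infty$, its RKHS consists of the same functions as that of $G$. For the cubic stable spline $G_2$, one can take $\gamma=2$.

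### 3.3. The cubic stable spline creates spurious modes

For $G_2$ the failure can be computed exactly. Let $\nu^{[c]}$ be the image of $\nu$ under $\omega\mapsto c\omega$.

**Theorem 2.** *Let $G=G_2$ and $\Omega=\mathbb R^+$. For every probability measure $\nu$ on $(0,\infty)$, the set $M(f_\nu)$ consists of the single measure*

$$
\mu=\sum_{j=0}^\infty\frac{2}{3^{j+1}}\,\nu^{[c_j]},\qquad c_j=\frac12\Big(\frac32\Big)^j. \tag{3.2}
$$

*If $g_0=af_\nu$ with $a\ne0$, $\lambda\to0$ and $\lambda\sqrt\ell\to\infty$, then $\hat\mu\to\mu$ weakly in probability, for any $T\le\infty$.*

In particular, the size of the support of $\hat\mu$ diverges even for a first order system. The modes can still be recovered from the limit, through $\nu=\frac32\mu^{[2]}-\frac12\mu^{[3]}$.

## 4. Counting modes with the TC kernel

In this section $G(s_1,s_2)=\min\{s_1,s_2\}$, so that $\phi_\mu=f_\mu$. Put $p_\omega(t)=\omega e^{-\omega t}$ and $p_\mu=\int p_\omega\,d\mu$. Since

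$$
\kappa_\mu(t_1,t_2)=\mu(\{0\})+\int_0^\infty \mathbf 1_{\tau>t_1}\mathbf 1_{\tau>t_2}\,p_\mu(\tau)\,d\tau,
$$

an absolutely continuous function that vanishes at infinity has squared norm

$$
\|g\|_\mu^2=\int_0^\infty\frac{g'(t)^2}{p_\mu(t)}\,dt. \tag{4.1}
$$

We say that a signed measure on $\mathbb R^+$ has at most $J$ *sign changes* if $\mathbb R^+$ splits into at most $J+1$ intervals, possibly single points, on each of which the measure has one sign. We use the following classical rule, see e.g. [18].

**Theorem 3 (Descartes–Laguerre).** *Let a non-zero signed measure on $\mathbb R^+$ have at most $J$ sign changes. If its Laplace transform converges absolutely on $(0,\infty)$, then it has at most $J$ zeros there, counted with multiplicity.*

### 4.1. Finite-dimensional systems

**Theorem 4.** *Let $\Omega=\mathbb R^+$, and let $g\neq0$ be a real-valued finite linear combination of functions $t^je^{-\alpha t}$ with $\operatorname{Re}\alpha>0$. Then $M(g)$ consists of one measure $\mu$, whose support is a finite subset of $(0,\infty)$.*

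*If $g=\sum_{i=1}^na_ie^{-\alpha_it}$ with distinct $\alpha_i>0$ and non-zero $a_i$, then $\mu$ has at most $n$ atoms. All the $\alpha_i$ are atoms of $\mu$ if and only if the $a_i$ have the same sign.*

Thus a single amplitude of the opposite sign forces the limit measure to miss at least one rate.

### 4.2. Exact recovery of the number of modes

Weak convergence does not exclude small spurious atoms, or several atoms near one rate. The next result excludes both.

**Theorem 5.** *Let $\Omega\subset(0,\infty)$ be a compact interval. Let $g_0=af_\nu$ with $a\ne0$ and $\nu=\sum_{i=1}^nd_i\delta_{\alpha_i}$, where $d_i>0$ and $\alpha_1<\dots<\alpha_n$ are interior points of $\Omega$. Assume that:*

1. *$T<\infty$, and $\varpi$ is bounded above and away from zero on $(0,T)$;*
2. *$u$ is piecewise $C^1$ on $[0,T]$ with $u(0^+)\ne0$, and $u$ has no jump in $(0,T)$ if $k=0$;*
3. *$\lambda\to0$ and $\ell\lambda^{5/2}\to\infty$.*

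*Then there are constants $0<C_1<C_2$ such that, with probability tending to one, every optimal measure of (2.2) has exactly $n$ support points $\hat\omega_1<\dots<\hat\omega_n$, and these points and their weights $\hat d_i$ satisfy*

$$
C_1\lambda^{1/(2k+4)}\le\sum_{i=1}^n\Big(|\hat\omega_i-\alpha_i|+|\hat d_i-d_i|\Big)\le C_2\lambda^{1/(2k+4)} .
$$

The functional that certifies the optimality of $\nu$ in Lemma 1 is evaluation at zero. It has norm one at every rate, so it cannot distinguish the true rates from the others. The selection happens at the next order. Regularization creates a boundary layer of width $\lambda^{1/(2k+4)}$ at $t=0$, which perturbs the optimality condition by a positive point mass. That sign is what allows Theorem 3 to bound the number of atoms by $n$.

### 4.3. Illustrative example

The experiment in [3] has $k=1$, $g_0(t)=e^{-10t}+20e^{-100t}$, a binary input, uniform sampling on $[0,0.75]$, and rates in $[1,1000]$. If the input starts at a non-zero level and $\lambda$ is as in Theorem 5, then (2.2) selects exactly two TC kernels with probability tending to one. Their rates tend to $10$ and $100$, their weights tend to $1/21$ and $20/21$, and the error has order $\lambda^{1/6}$. This is an asymptotic counterpart of the observation in [3], which was made on a fixed grid with $\lambda$ chosen by generalized cross validation.

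With the cubic stable spline and unrestricted rates, the limit has atoms at $5,\,7.5,\,11.25,\dots$ with weights $\frac2{63},\frac2{189},\frac2{567},\dots$, and at $50,\,75,\,112.5,\dots$ with weights $\frac{40}{63},\frac{40}{189},\frac{40}{567},\dots$. The spurious atoms at $75$ and $112.5$ each outweigh the atom at $5$, which represents the slow mode.

## 5. Summary

For relaxation systems, whether a learned mixture of warped kernels can be read as a modal decomposition depends on one section of the generator. The reading is correct for TC and DC kernels. It fails for smoother stable splines, although a modification of rank two restores it. Under the assumptions of Theorem 5, TC kernel learning also determines the number of modes. We have not shown that this last property survives a data-driven choice of $\lambda$, or a switching input when $k=0$.

## Appendix A. Proofs

For a bilinear form $B$, we write $B(g)=B(g,g)$. The letter $C$ denotes constants that may change from line to line, and $x\asymp y$ means that $x/y$ is bounded above and away from zero. We use Titchmarsh's convolution theorem [19] in the following form: for an input as in Section 2, if $h$ is locally integrable on $\mathbb R^+$ and $u*h=0$ on $(0,t)$, then $h=0$ almost everywhere on $(0,t)$.

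**Proof of Lemma 1:** The function $\phi_\mu=\kappa_\mu(\cdot,0)$ represents evaluation at zero, and its squared norm is $\kappa_\mu(0,0)=1$. Thus $g(0)\phi_\mu$ is the orthogonal projection of $g$ onto its span. This gives (2.3), and the remaining assertions follow. $\square$

**Proof of Lemma 2:** *Compactness.* Let $\mu_j\in\mathcal P(\Omega)$ and $\|g_j\|_{\mu_j}\to c<\infty$. The $g_j$ are uniformly bounded. They are equicontinuous on compact subsets of $(0,\infty)$, because $G$ is uniformly continuous and $|e^{-\omega t}-e^{-\omega t'}|\le|\log(t/t')|$. Along a subsequence, $g_j\to g$ pointwise on $(0,\infty)$ and $\mu_j\to\bar\mu$ weakly on $[0,\infty]$.

Write the restriction of $\bar\mu$ to $\mathbb R^+$ as $m\mu$, with $0\le m\le1$ and $\mu\in\mathcal P(\Omega)$. Since $G(0,0)=0$, we have $\kappa_{\mu_j}\to m\kappa_\mu$ on $(0,\infty)^2$. Pass to the limit in (2.1). As $\kappa_\mu$ is continuous, $g$ extends continuously to zero, and

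$$
\|g\|_\mu\le\sqrt m\,c. \tag{A.1}
$$

Also $Ag_j\to Ag$ pointwise, by dominated convergence. Applied to minimizing sequences, this proves both existence statements.

*Sampling errors.* Define

$$
S(f,g)=\int Af\,Ag\,\varpi,\qquad S_\ell(f,g)=\frac1\ell\sum_i(Af)(t_i)(Ag)(t_i),\qquad Z_\ell(g)=\frac1\ell\sum_i\epsilon_i(Ag)(t_i).
$$

The forms $Z_\ell$ and $S_\ell-S$ are given by integration against centered random functions of $\tau$ and of $(\tau,\tau')$. Their standard deviations are at most

$$
C\ell^{-1/2}\tau^k\,\mathbb P(t_1\ge\tau)^{1/2}\quad\text{and}\quad C\ell^{-1/2}(\tau\tau')^k\,\mathbb P(t_1\ge\max\{\tau,\tau'\})^{1/2},
$$

and both bounds are integrable. The sum $\rho_\ell$ of the $L^1$ norms of the two random functions therefore satisfies

$$
\mathbb E\rho_\ell=O(\ell^{-1/2}),\qquad |Z_\ell(g)|\le\rho_\ell\|g\|_\infty,\qquad |(S_\ell-S)(f,g)|\le\rho_\ell\|f\|_\infty\|g\|_\infty. \tag{A.2}
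$$

*Convergence.* With probability tending to one, $\rho_\ell$ is below a deterministic sequence that is $o(\lambda)$. It suffices to show that, along any sequence of datasets with $\rho_\ell=o(\lambda)$, a subsequence of the optimal measures converges to an element of $M(g_0)$. Comparison with $g_0$ gives

$$
S_\ell(\hat g-g_0)+\lambda\|\hat g\|_{\hat\mu}^2\le\lambda N(g_0)^2+C\rho_\ell\big(\|\hat g\|_{\hat\mu}+N(g_0)\big).
$$

Hence $\limsup\|\hat g\|_{\hat\mu}\le N(g_0)$ and $S(\hat g-g_0)\to0$. Extract limits $g$, $m$, $\mu$ as above. Fatou's lemma and Titchmarsh's theorem give $g=g_0$ on $[0,T)$.

In case 1, (A.1) gives $N(g_0)\le\|g_0\|_\mu\le\sqrt mN(g_0)$, so $m=1$ and $\mu\in M(g_0)$. In case 2, it gives $|a|=|g(0)|\le\|g\|_\mu\le\sqrt m|a|$. Then $m=1$, and $g=a\phi_\mu$ by (2.3). The functions $\phi_\mu$ and $\phi_\nu$ are analytic on $(0,\infty)$ and agree on $[0,T)$. They therefore coincide, and $\mu\in M(g_0)$. $\square$

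**Proof of Theorem 1:** Lemma 1 and uniqueness of the Laplace transform show that (b) implies (c), and (c) plainly implies (a). Assume (a), and put $\psi(t)=e^{-\gamma t}$. Taking $\nu=\delta_1$ shows that $\|\psi\|_G<\infty$. We write $\tilde g(x)=g(e^x)$ and $\mathcal Fv(\xi)=\int v(x)e^{-i\xi x}dx$.

*Two estimates.* Let $m$ be a finite non-negative measure of mass $|m|$. Then

$$
g(t)=\int g_x(\omega_xt)\,dm(x),\quad\|g_x\|_G\le1\quad\Longrightarrow\quad N(g)\le|m|. \tag{A.3}
$$

Indeed, let $\mu$ be the image of $m/|m|$ under $x\mapsto\omega_x$. By (2.1) and Jensen's inequality,

$$
\Big|\sum_jc_jg(t_j)\Big|\le|m|\int\Big(\sum_{i,j}c_ic_j\kappa_\omega(t_i,t_j)\Big)^{1/2}d\mu\le|m|\Big(\sum_{i,j}c_ic_j\kappa_\mu(t_i,t_j)\Big)^{1/2}.
$$

Next, for every real $s$ there is a constant $C_s$ such that, for all probability measures $\mu$ on $(0,\infty)$,

$$
\|\tilde g-\tilde g(\cdot+s)\|_{L^1(\mathbb R)}\le C_s\|g\|_\mu. \tag{A.4}
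$$

For $\mu=\delta_1$, the reproducing property bounds the integrand by $C\|g\|_G|e^{-e^x}-e^{-e^{x+s}}|^{\beta/2}$, where $\beta$ is a Hölder exponent of $G$. This is integrable. For $\mu=\delta_\omega$, the same constant works by translation in $x$. For general $\mu$, a finite sum $g=\sum c_j\kappa_\mu(t_j,\cdot)$ equals $\int g_\omega\,d\mu$, where $g_\omega=\sum c_j\kappa_\omega(t_j,\cdot)$ and $\int\|g_\omega\|_{\delta_\omega}^2d\mu=\|g\|_\mu^2$. This proves (A.4) on a dense subspace, and Fatou's lemma extends it.

*A relaxation system that is almost a mixture of profiles.* Let $\mathbf 1_-$ be the indicator of $(-\infty,0]$. For $f\in\{\phi,\psi\}$, Hölder continuity shows that $f^\circ=\tilde f-\mathbf 1_-$ is integrable. Put

$$
L_f(\xi)=1-i\xi\,\mathcal Ff^\circ(\xi).
$$

These functions are continuous and equal to one at zero. Moreover $L_\psi(\xi)=\gamma^{i\xi}\Gamma(1-i\xi)$ never vanishes.

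Fix $\xi\ne0$, and $\theta>0$ such that $\theta|L_f(\xi)|\le1$ for both choices of $f$. Let $\zeta$ be a smooth, compactly supported probability density, and define

$$
\zeta_R(y)=R^{-1}\zeta(y/R),\qquad w(y)=\zeta_R(y)(1+\theta\cos\xi y),\qquad a_f=w-f^\circ*w'.
$$

Since $\mathbf 1_-*w'=-w$,

$$
\tilde\psi*a_\phi=\mathbf 1_-*w+\psi^\circ*w+\phi^\circ*w-\psi^\circ*\phi^\circ*w'=\tilde\phi*a_\psi . \tag{A.5}
$$

As $R\to\infty$, we have $\|\zeta_R'\|_{L^1}\to0$ and $\|\zeta_R(\cdot-x)-\zeta_R\|_{L^1}\to0$ for each $x$. Dominated convergence gives

$$
a_f(y)=\zeta_R(y)\Big(1+\theta\operatorname{Re}\big[L_f(\xi)e^{i\xi y}\big]\Big)+o(1)\quad\text{in }L^1 .
$$

The main term is non-negative and its integral tends to one, so $\|a_\psi\|_{L^1}\to1$. Let $n_R$ be the main term for $f=\phi$, normalized to be a probability density. Then

$$
\|n_R-a_\phi\|_{L^1}\to0,\qquad \mathcal Fn_R(\xi)\to\theta L_\phi(\xi)/2 .
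$$

Let $\nu_R$ be the image of $n_R(y)\,dy$ under $y\mapsto e^{-y}$, and let $g_R=f_{\nu_R}(\gamma\,\cdot)$. By (A.5),

$$
\tilde g_R=\tilde\psi*n_R=\tilde\phi*a_\psi+\tilde\psi*(n_R-a_\phi).
$$

Since $\|\phi\|_G=1$, estimate (A.3) gives $N(g_R)\le1+o(1)$.

*Conclusion.* By (a), $\|g_R\|_{\nu_R}=N(g_R)$. As $g_R(0)=1$, identity (2.3) shows that $\|g_R-\phi_{\nu_R}\|_{\nu_R}\to0$. In the variable $x$, this difference is $(\psi^\circ-\phi^\circ)*n_R$. Apply (A.4) with $s=\pi/\xi$, take the Fourier transform at $\xi$, and let $R\to\infty$. The result is

$$
\big(L_\psi(\xi)-L_\phi(\xi)\big)L_\phi(\xi)=0 .
$$

The continuous function $L_\phi/L_\psi$ thus takes only the values zero and one, and it equals one at the origin. Hence $L_\phi=L_\psi$ and $\phi=\psi$, which is (b).

For the last assertion, round the rates of $\nu_R$ down to integer powers of $1+1/R$, which gives a finitely supported measure. Under the additional hypothesis, the rounding adds $o(1)$ to the bound obtained from (A.3). It also changes the Fourier transform of $n_R$ at $\xi$ by $o(1)$. The same conclusion follows. $\square$

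**Proof of Theorem 2:** Here $\phi(t)=\frac32e^{-2t}-\frac12e^{-3t}$. Thus $\phi_\mu=f_\nu$ if and only if $\frac32\mu^{[2]}-\frac12\mu^{[3]}=\nu$. The probability measure (3.2) solves this equation, because the sum telescopes. The difference $\sigma$ of two solutions satisfies $3\sigma^{[2]}=\sigma^{[3]}$, and comparing total variations gives $\sigma=0$. Now apply Lemma 1 and case 2 of Lemma 2. $\square$

**Proof of Theorem 4:** By (4.1), $\|g\|_{\delta_\omega}<\infty$ for small $\omega>0$, so a minimizer $\mu$ exists. It has no mass at zero, since removing that mass and renormalizing would decrease (4.1). As $g'\ne0$ almost everywhere, strict convexity of $1/p$ determines $p_\mu$, and hence $\mu$.

*Optimality.* Normalize so that $N(g)=1$, and put

$$
p=p_\mu,\qquad q=-g',\qquad V=q/p,\qquad \Phi(\omega)=\int_0^\infty p_\omega V^2 .
$$

For $s,\omega>0$, comparison with $(\mu+s\delta_\omega)/(1+s)$ gives $\int q^2/(p+sp_\omega)\ge1/(1+s)$. Equivalently,

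$$
\int\frac{q^2p_\omega}{p(p+sp_\omega)}\le\frac1{1+s}.
$$

Letting $s\downarrow0$ gives $\Phi\le1$, so $\Phi$ is analytic on $(0,\infty)$. Also $\int\Phi\,d\mu=1$. Every positive support point of $\mu$ is therefore a zero, of multiplicity at least two, of

$$
\frac{1-\Phi(\omega)}\omega=\int_0^\infty e^{-\omega t}\big(1-V(t)^2\big)\,dt. \tag{A.6}
$$

If (A.6) vanishes identically, then $V\equiv1$ or $V\equiv-1$, so $g=\pm f_\mu$. Choose a non-zero polynomial $P\ge0$ with $P(-d/dt)g=0$. Then $\int P(\omega)e^{-\omega t}d\mu=0$, so $\mu$ has finite support, and all the assertions hold. From now on, assume that the zeros of (A.6) are isolated in $(0,\infty)$.

*Finite support.* If the support accumulates at zero, then $p(t)\ge c_\delta e^{-\delta t}$ for every $\delta>0$. Hence $V\in L^2$, and $\Phi(\omega)\le\omega\|V\|_{L^2}^2<1$ for small $\omega$. This is a contradiction.

Suppose that the support is unbounded. Then $|p^{(j)}(0^+)|=\int\omega^{j+1}d\mu$, possibly infinite, grows faster than any exponential in $j$, whereas $|q^{(j)}(0)|\le C^{j+1}$. For some $j$, both $(p\pm q)^{(j)}$ are therefore non-zero near the origin. By Rolle's theorem, $p\pm q$ have finitely many zeros there. So $1-V^2=(p-q)(p+q)/p^2$ has a strict constant sign on some interval $(0,\delta)$. The contribution of this interval to (A.6) has magnitude at least $ce^{-\omega\delta/2}$, and the rest is $O(e^{-\omega\delta})$. Thus (A.6) has no large zeros, again a contradiction. The support is therefore finite.

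*Real rates.* Let $n_+$ and $n_-$ count the positive and negative $a_i$. The functions $p\mp q$ are non-zero exponential sums with at most $n_\pm$ negative coefficients. By Theorem 3 they have at most $2n_\pm$ positive zeros. Hence $1-V^2$ has at most $2n$ sign changes. A second application of Theorem 3 shows that (A.6) has at most $2n$ zeros, so $\mu$ has at most $n$ atoms.

If every $\alpha_i$ were an atom, there would be no other atoms. Each of $p\pm q$ would then have at most $n$ terms and at most $n-1$ positive zeros. This would leave (A.6) with at most $2n-2$ zeros, fewer than the $2n$ required. So all the $\alpha_i$ can be atoms only if $g=\pm f_\mu$, in which case the $a_i$ have the same sign. The converse follows from Theorem 1(c). $\square$

For the rest of the appendix, we adopt the assumptions of Theorem 5 and put $b=\lambda^{1/(2k+4)}$. The data involve $g$ only on $[0,T]$. Minimizing (4.1) over extensions beyond $T$, we may pose (2.2) on $H^1=H^1(0,T)$, with penalty

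$$
Q(g)=Q_\mu(g)=\int_0^T\frac{g'^2}{p_\mu}+\frac{g(T)^2}{f_\mu(T)} .
$$

This form is equivalent to $\|g\|_{H^1}^2$, uniformly over $\mu\in\mathcal P(\Omega)$, and $Q(f_\mu,g)=g(0)$. The following lemma describes the boundary layer.

**Lemma 3.** *Let $\lambda\to0$, let $\mu\in\mathcal P(\Omega)$ depend arbitrarily on $\lambda$, and let $w$ maximize*

$$
F(g)=2g(0)-Q(g)-S(g)/\lambda
$$

*over $H^1$. Then $Q(w)\le w(0)$, $w(0)\asymp b$ and $\|w\|_\infty=O(b)$. For each fixed $t\in(0,T]$, moreover, $w(t)=o(b)$ and $\int_t^Tw'^2=o(b)$.*

**Proof of Lemma 3:** *The input operator.* Let $U$ be convolution on $[0,T]$ with the distributional derivative of $u$, so that $(u*h)'=Uh$. Write $U=U_0+U_1$. Here $U_0$ is $u(0^+)I$ plus a finite combination of delays, coming from the jumps, and $U_1$ is convolution with a bounded function. Let $X=H^1$ if $k=0$, and $X=\{h\in H^1:h(0)=0\}$ if $k\ge1$. There are no delays when $k=0$.

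On both $L^2(0,T)$ and $X$, the delay part is nilpotent, so $U_0$ is invertible. On both spaces $U_1$ is compact, and $U$ is injective by Titchmarsh's theorem. Hence $U$ is invertible and $U^{-1}-U_0^{-1}$ is compact. With $Y_g(t)=\int_0^t\tau^kg(\tau)\,d\tau$, we have $Ag=UY_g$, and so

$$
S(g)\asymp\|Y_g\|_{L^2}^2 .
$$

*Size of the layer.* The optimality equation gives $w(0)=Q(w)+S(w)/\lambda=F(w)$. Choose a smooth $\psi$ that vanishes on $[1,\infty)$, with $\psi(0)=1$ and $\int_0^1\tau^k\psi\,d\tau=0$. Then $F(\theta b\,\psi(\cdot/b))\ge(2\theta-C\theta^2)b$. Taking $\theta>0$ small shows that $w(0)\ge cb$.

Given $t\in[0,T]$, take an interval $J\subset[0,T]$ of length $2b$ containing $t$. Let $\zeta$ be a smooth probability density supported inside the right half of $J$, with $\zeta\le C/b$ and $|\zeta'|\le C/b^2$. On its support, $\tau\ge\max\{t,b\}/2$. Compare $w(t)$ with $\int\zeta w=-\int(\zeta/\tau^k)'Y_w$. Since $\sqrt\lambda=b^{k+2}$, this gives

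$$
|w(t)|\le C\sqrt b\left(\|w'\|_{L^2(J)}+\Big(\frac b{\max\{t,b\}}\Big)^k\frac{\|Y_w\|_{L^2(J)}}{\sqrt\lambda}\right). \tag{A.7}
$$

The right side is at most $C\sqrt{b\,w(0)}$. Hence $w(0)\asymp b$ and $\|w\|_\infty=O(b)$. In particular, $w/\sqrt b\to0$ weakly in $H^1$.

*Localization.* Let $\tau_1$ be the first jump time in $(0,T)$, or $T$ if there is none. Fix $0<\delta<\min\{1,\tau_1/2\}$. Take a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,\delta/2]$ and to zero on $[\delta,T]$. Define

$$
h=t^kw,\qquad h_1=U^{-1}\big(\chi\,Uh+\chi'\,(u*h)\big),\qquad w_1=t^{-k}h_1 .
$$

Then $u*h_1=\chi\,(u*h)$. Consequently $w_1=w$ on $[0,\delta/2]$, $w_1\in H^1$, and $Aw_1=\chi Aw$.

We have $\chi U_0h=u(0^+)\chi h$ and $u(0^+)U_0^{-1}=I+R$, where $R$ is a finite combination of delays of length at least $\tau_1$. So $h\mapsto h_1-(I+R)(\chi h)$ is a compact operator on $X$. Since $h/\sqrt b\to0$ weakly,

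$$
w_1=\chi w+t^{-k}R(\chi h)+o(\sqrt b)\quad\text{in }H^1 .
$$

If $k=0$, then $R=0$. If $k\ge1$, the middle term is supported in $[\tau_1,T]$, and its $H^1$ norm is at most $C\delta^k\sqrt b+o(\sqrt b)$, with $C$ independent of $\delta$. In both cases,

$$
Q(w_1)\le\int_0^\delta\frac{w'^2}{p_\mu}+C\delta^2b+o(b).
$$

The inequality $F(w_1)\le F(w)$, together with $w_1(0)=w(0)$, now yields

$$
\int_\delta^T\frac{w'^2}{p_\mu}+\frac1\lambda\int_\delta^T(Aw)^2\varpi\le C\delta^2b+o(b). \tag{A.8}
$$

The left side decreases with $\delta$, and $\delta$ can be arbitrarily small. So the left side is $o(b)$ for every fixed $\delta>0$.

For $k\ge1$, estimate (A.7) now gives $w(t)=o(b)$ at each fixed $t>0$. For $k=0$, the function $Aw/\sqrt{\lambda b}$ is bounded in $L^2$ and tends weakly to zero by (A.8). Since $U^{-1}-u(0^+)^{-1}I$ is compact, $\|Y_w\|_{L^2(\delta,T)}=o(\sqrt{\lambda b})$. Again (A.7) gives $w(t)=o(b)$. $\square$

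**Proof of Theorem 5:** Dividing the data by $a$, we may assume $g_0=f_\nu$. For $\lambda\le1$ we have $b\ge\lambda^{1/4}$, so $\ell^{-1/2}=o(\lambda b)$. By (A.2), with probability tending to one, $\rho_\ell$ is below a fixed deterministic sequence that is $o(\lambda b)$. Take any sequence of such datasets with $\ell\to\infty$, and any solutions $(\mu,\hat g)$. We show that, along a subsequence, $\mu$ has exactly $n$ support points and the error is $\asymp b$. The theorem, with uniform constants, then follows by contradiction. We pass to subsequences without further mention. By the proof of Lemma 2, $\mu\to\nu$ weakly.

*Step 1: the optimality condition.* For $g\in H^1$, let $V_\mu g$ equal $-g'/p_\mu$ on $(0,T)$ and the constant $g(T)/f_\mu(T)$ on $(T,\infty)$. Note that $V_\mu f_\mu=1$. Put

$$
V=V_\mu\hat g,\qquad \Phi(\omega)=\int_0^\infty p_\omega V^2 .
$$

The function $\Phi$ is analytic for $\operatorname{Re}\omega>0$. The derivative of $\mu\mapsto Q_\mu(\hat g)$ in the direction $\delta_\omega-\mu$ is $\int\Phi\,d\mu-\Phi(\omega)$, and it is non-negative for $\omega\in\Omega$. Thus $\Phi$ attains its maximum over $\Omega$ at every support point of $\mu$.

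*Step 2: rescaling the error.* Define

$$
P(\omega)=\prod_{i=1}^n(\omega-\alpha_i)^2,\qquad \Delta=\max_{1\le j\le2n}\Big|\int\omega^j\,d(\mu-\nu)\Big|,\qquad \eta=b+\Delta .
$$

Then $\eta\to0$. A function $\psi\in C^{2n}(\Omega)$ differs from its Hermite interpolant, with double nodes $\alpha_i$, by at most $C\|\psi\|_{C^{2n}}P$. Since $\int P\,d\mu=\int P\,d(\mu-\nu)\le C\Delta$, it follows that

$$
\Big|\int\psi\,d(\mu-\nu)\Big|\le C\Delta\|\psi\|_{C^{2n}} . \tag{A.9}
$$

We may therefore assume that $(\mu-\nu)/\eta$ converges weak-$*$ to a functional $\sigma$ on $C^{2n}(\Omega)$. It satisfies $\langle\sigma,1\rangle=0$, and $\langle\sigma,P\psi\rangle\ge0$ for smooth $\psi\ge0$. Put $d=f_\nu-f_\mu$. By (A.9), $d/\eta$ is bounded in $C^2[0,T]$. It converges in $C^1[0,T]$ to $-\langle\sigma,e^{-\omega t}\rangle$, where brackets act on the variable $\omega$.

*Step 3: expanding the estimate.* Define the operator $E$ on $H^1$ by

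$$
S(Eg,\cdot)+\lambda Q(Eg,\cdot)=\lambda Q(g,\cdot).
$$

It is a contraction for $Q$, and $Ef_\mu$ is the function $w$ of Lemma 3. The normal equation for $\hat g$ gives, with $\bar g=g_0-Eg_0$,

$$
(S_\ell+\lambda Q)(\hat g-\bar g,\cdot)=Z_\ell(\cdot)+(S-S_\ell)(\bar g-g_0,\cdot).
$$

Hence $\|\hat g-\bar g\|_{H^1}=O(\rho_\ell/\lambda)=o(b)$.

Next, $z=Ed/\eta$ satisfies $S(z)/\lambda+Q(z)=Q(d/\eta,z)$. So $z$ is bounded in $H^1$ and $S(z)\to0$. Since $A$ is injective, $z\to0$ weakly. As $d/\eta$ converges in $C^1$ and $p_\mu\to p_\nu$ uniformly, the right side tends to zero, and so $z\to0$ strongly. We conclude that

$$
\hat g=f_\mu+d-w+o(\eta)\quad\text{in }H^1 .
$$

*Step 4: the limit of the optimality condition.* Put $v=V_\mu d$ and $W=V_\mu w$. These functions are constant on $(T,\infty)$, so we measure them on $(0,T+1)$. We have $\|v\|_\infty=O(\eta)$ and $\|W\|_{L^2}=O(\sqrt b)$. Therefore

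$$
1-V^2=-2v+(2W-W^2)+o(\eta)\quad\text{in }L^1(0,T+1).
$$

Let $\psi=p_\omega/p_\mu$. Integration by parts gives

$$
\int_0^\infty p_\omega W=\psi(0)w(0)+\int_0^T\psi'w+\Big(\frac{e^{-\omega T}}{f_\mu(T)}-\psi(T)\Big)w(T).
$$

By Lemma 3 and dominated convergence, the last two terms are $o(b)$. Lemma 3 also gives $\int_0^\infty p_\omega W^2=\psi(0)Q(w)+o(b)$. Thus, locally uniformly in $\operatorname{Re}\omega>0$,

$$
\int_0^\infty p_\omega(2W-W^2)=\beta\omega+o(b),\qquad \beta=\frac{2w(0)-Q(w)}{p_\mu(0)} .
$$

Since $0\le Q(w)\le w(0)$, the coefficient $\beta$ is positive and $\beta\asymp b$. We may assume that $\beta/\eta\to c_1\ge0$. Then $(1-\Phi)/\eta$ converges locally uniformly, so $(\max_\Omega\Phi-1)/\eta$ has a limit $c_0$. We obtain

$$
\frac{\max_\Omega\Phi-\Phi(\omega)}{\eta\,\omega}\ \longrightarrow\ \Psi(\omega)=c_1+\int_0^\infty e^{-\omega t}\vartheta(t)\,dt, \tag{A.10}
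$$

where

$$
r(t)=\langle c_0\nu+2\sigma,\ \omega e^{-\omega t}\rangle,\qquad
\vartheta(t)=\begin{cases}r(t)/p_\nu(t),&t<T,\\[2pt] f_\nu(T)^{-1}\int_T^\infty r,&t>T.\end{cases}
$$

The function $\Psi$ is non-negative on $\Omega$. It vanishes at each $\alpha_i$, because $\alpha_i$ is a limit of support points of $\mu$. These zeros are interior, so each has multiplicity at least two.

*Step 5: counting zeros.* The function $\Psi$ is the Laplace transform of the measure $\Theta=c_1\delta_0+\vartheta\,dt$. We first check that $\Theta\ne0$. Otherwise $c_1=0$, and the entire function $r$ vanishes. Then $\int_t^\infty r=\langle c_0\nu+2\sigma,e^{-\omega t}\rangle=0$ for all $t\ge0$, so all moments of $c_0\nu+2\sigma$ vanish. The zeroth moment gives $c_0=0$, and the others give $\Delta/\eta\to0$. But $c_1=0$ gives $b/\eta\to0$, which contradicts $\eta=b+\Delta$.

With $D=d/dt$, we have

$$
\prod_{i=1}^n(D+\alpha_i)^2\,r(t)=2\langle\sigma,P(\omega)\,\omega e^{-\omega t}\rangle\ge0 . \tag{A.11}
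$$

Suppose a smooth function $f$ has strictly alternating signs at $j+1$ increasing points. The mean value theorem, applied to $e^{\alpha t}f$, shows that $(D+\alpha)f$ alternates at $j$ increasing points, with the same last sign. By (A.11), therefore, $r$ cannot show the pattern $-,+,-,\dots,-$ at $2n+1$ increasing points. Neither can $\vartheta$: at most one of the points could exceed $T$, and it could be replaced by a point beyond $T$ where $r$ has the same sign.

If $\Theta$ had more than $2n$ sign changes, it would contain this pattern. The pattern cannot involve the atom at zero, because $c_1\ge0$. So $\Theta$ has at most $2n$ sign changes. By Theorem 3, the only positive zeros of $\Psi$ are the $\alpha_i$, each of multiplicity exactly two.

Take small disjoint complex discs around the $\alpha_i$. By Hurwitz's theorem, for large $\ell$ the left side of (A.10) has exactly two zeros in each disc, and none elsewhere in $\Omega$. Each disc contains a support point of $\mu$, and each such point is a zero of multiplicity at least two. Hence $\mu$ has exactly $n$ support points.

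*Step 6: the error.* The map from $n$ weights and $n$ locations to the moments of orders $0,\dots,2n-1$ has a non-singular Jacobian at $\nu$, namely a confluent Vandermonde matrix with rescaled columns. So the error in the theorem is $\asymp\Delta$. It follows that $\int P\,d\mu=O(\Delta^2)=o(\eta)$, and the right side of (A.11) vanishes. The argument of Step 5 now applies to both $r$ and $-r$, so $\vartheta$ has at most $2n-1$ sign changes.

If $c_1=0$, Theorem 3 would allow $\Psi$ at most $2n-1$ zeros. Hence $c_1>0$, and $\Delta=O(b)$. If $\Delta/b\to0$ along a subsequence, then $\sigma=0$ by (A.9), and $\Psi(\omega)=c_1+c_0/\omega$ has no double zero. Therefore $\Delta\asymp b$. $\square$

## References

[1] G. Pillonetto and G. De Nicolao. A new kernel-based approach for linear system identification. *Automatica*, 46:81–93, 2010.

[2] T. Chen, H. Ohlsson, and L. Ljung. On the estimation of transfer functions, regularizations and Gaussian processes—revisited. *Automatica*, 48:1525–1535, 2012.

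[3] F. Dinuzzo. Kernels for linear time invariant system identification. arXiv:1203.4930, 2012.

[4] T. Chen, M. S. Andersen, L. Ljung, A. Chiuso, and G. Pillonetto. System identification via sparse multiple kernel-based regularization using sequential convex optimization techniques. *IEEE Trans. Automat. Control*, 59, 2014.

[5] G. Pillonetto, T. Chen, A. Chiuso, G. De Nicolao, and L. Ljung. Regularized linear system identification using atomic, nuclear and kernel-based norms: the role of the stability constraint. arXiv:1507.00564, 2015.

[6] A. Argyriou, C. A. Micchelli, and M. Pontil. Learning convex combinations of continuously parameterized basic kernels. In *Proc. Conference on Learning Theory*, 2005.

[7] F. Bach. Consistency of the group Lasso and multiple kernel learning. *J. Mach. Learn. Res.*, 9:1179–1225, 2008.

[8] G. Garrigos, L. Rosasco, and S. Villa. Sparse multiple kernel learning: support identification via mirror stratifiability. arXiv:1803.00783, 2018.

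[9] P. Shah, B. N. Bhaskar, G. Tang, and B. Recht. Linear system identification via atomic norm regularization. In *Proc. IEEE Conference on Decision and Control*, 2012.

[10] V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.*, 15, 2015.

[11] V. Duval. A characterization of the non-degenerate source condition in super-resolution. arXiv:1712.06373, 2017.

[12] B. Hofmann, B. Kaltenbacher, C. Pöschl, and O. Scherzer. A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. *Inverse Problems*, 23, 2007.

[13] N. P. Jewell. Mixtures of exponential distributions. *Ann. Statist.*, 10, 1982.

[14] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 11, 1983.

[15] G. Schiebinger, E. Robeva, and B. Recht. Superresolution without separation. arXiv:1506.03144, 2015.

[16] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48, 2020.

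[17] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404, 1950.

[18] S. Karlin. *Total Positivity, Vol. I*. Stanford University Press, 1968.

[19] E. C. Titchmarsh. The zeros of certain integral functions. *Proc. London Math. Soc. (2)*, 25, 1926.
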